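# A short proof of value consistency for indefinite-horizon survival treatment regimes, with a necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Egberg and Kosorok (2025) estimate a dynamic treatment regime by repeatedly refitting a pooled random survival forest. Their main theorem asserts that the value of the estimated regime converges to the optimum. We show that this theorem is false as printed, and give a short, self-contained proof of a corrected version. We make two changes: censoring is taken to be conditionally independent of the whole outcome of a visit, and each leaf redistributes censored mass before appending future survival curves. The full conclusion then holds, without density bounds or smoothness of the survival curves. The same proof covers the original leaf rule up to an explicit bias term, which vanishes for scheduled visits. The only empirical process result used is the Vapnik–Chervonenkis inequality for boxes.

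*Some keywords:* Dynamic Treatment Regimes, Indefinite Horizon, Kaplan–Meier Estimator, Q-learning, Random Forests, Survival Analysis

## 1 Introduction

In this paper, we give a short proof of value consistency for the dynamic treatment regime (DTR) method of She et al. (2025), henceforth SEK. Their main result, Theorem 3, says that the estimated regime asymptotically attains the largest possible truncated mean survival time. **We do not prove that statement verbatim, because it is false.** Under its stated assumptions no estimator is consistent in every model, and the SEK estimator can fail even when censoring depends only on treatment. We prove the full conclusion after correcting these two defects. We also prove it for the original estimator when visits are scheduled.

In outline, a one-line recursion shows that the Kaplan–Meier estimate in a leaf is close to a weighted average, whatever curves were supplied to the leaf. A second recursion shows that the leaves shrink on average. Each refit is therefore an approximate Bellman update of the restricted mean, and finitely many updates give the result.

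Goldberg and Kosorok (2012) developed Q-learning for censored data with a flexible number of stages, using Kaplan–Meier censoring weights. However, their censoring does not depend on covariates. Cho et al. (2023) allowed such dependence through generalized random survival forests, and Zhou et al. (2024) treated a single-stage version with competing risks. SEK build on these last two papers. They seek uniform consistency of whole survival curves through Z-estimation, Donsker classes and uniformly shrinking leaves, separately for the initial fit and for the refits. None of those steps is needed here.

Random-split trees have been studied by Meinshausen (2006), Cui et al. (2022) and Bettinger et al. (2026), and concentration over adaptive leaves by Wager and Walther (2015). More recently, Bladt and Lemvig (2026a, 2026b) proved consistency for honest forests, and for multi-state forests with finitely many covariate values. These results do not concern repeated optimization on the same sample.

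Several of our ideas are borrowed. Lemma 1 follows the scheme of Stone (1977), and distribution-free consistency of trees goes back to Gordon and Olshen (1980). Its variance recursion resembles the impurity argument of Klusowski and Tian (2024), applied here to a covariate. The recursion in Lemma 2 is a discrete Duhamel equation (Gill and Johansen, 1990). Related representations of the Kaplan–Meier estimator appear in Bitouzé et al. (1999) and Satten and Datta (2001). The error propagation is that of fitted Q-iteration (Ernst et al., 2005; Munos and Szepesvári, 2008), and the passage to values follows Murphy (2005). Our contributions are the short combined argument, the bias bound and the counterexample.

## 2 Methods

### 2.1 Data Notation and Assumptions

We observe $n$ independent, identically distributed patients, each making at most $\tilde K$ visits before time $\tau$. At visit $k$, a patient has a summarized history $H_k$, which includes $k$ and the elapsed time $B_k$. The patient receives a treatment $A_k$ from a finite set $\mathcal A$. We code $Z_k=(H_k,A_k)$ as a point of $[0,1]^d$, and write $b$ for the elapsed time of a generic point $z=(h,a)$.

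Without censoring, the visit lasts $V_k\le\tau-B_k$. It ends with failure, with arrival at $\tau$, or with advancement to the next visit. Put $H_k'=H_{k+1}$ in the last case and $H_k'=\dagger$ otherwise. With censoring time $C_k$, we observe $X_k=V_k\wedge C_k$ and $\delta_k=1(V_k\le C_k)$. Follow-up to $\tau$ thus counts as complete observation.

A *record* consists of $Z$, $X$, $\delta$ and, when $\delta=1$, $H'$. It is *advancing* if $\delta=1$ and $H'\ne\dagger$. The index $i$ runs over records, pooled across patients and visits.

A regime $\pi$ maps histories to treatments. If $T$ is the failure time, its value is
$$\mathcal V(\pi)=E^\pi(T\wedge\tau)=E^\pi\sum_kV_k .$$
By backward recursion in $k$, define
$$Q^*(z)=E\{V+v^*(H')\mid Z=z\},\qquad v^*(h)=\max_aQ^*(h,a),\qquad v^*(\dagger)=0,$$
and let $\pi^*(h)$ attain the maximum. The proof of Theorem 2 confirms that $\pi^*$ is optimal.

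Elapsed time is divided into intervals called strata, numbered $l=1,\dots,W$ from latest to earliest. Let $M_l\ge1$ bound the number of visits possible in stratum $l$, from any history and under any treatments. One may always take $M_l=\tilde K$.

### 2.2 Method Overview

The algorithm maintains survival curves $\hat S(t\mid z)$, initially $1(t<0)$, together with
$$\hat Q(z)=\int_0^{\tau-b}\hat S(t\mid z)\,dt,\qquad \hat\pi(h)\in\arg\max_a\hat Q(h,a).$$

**Algorithm 1.** Fix $J\ge\sum_lM_l$. For $l=1,\dots,W$ in turn:

1. Fit a forest to the records in stratum $l$, with input curves $S_i(t)=1(t<X_i)$.
2. Refit it $J-1$ times, each time using the current estimates to form
$$S_i(t)=\begin{cases}\hat S\{t-X_i\mid H_i',\hat\pi(H_i')\}&\text{if record $i$ is advancing},\\ 1(t<X_i)&\text{otherwise.}\end{cases}\tag{1}$$

Each fit replaces $\hat S$ on stratum $l$ by an average of tree estimates. The number of trees is arbitrary and may depend on $n$. The root of a tree is the stratum, or one treatment arm within it, and the tree uses all records in its root.

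Within a leaf, SEK use the *original rule*
$$\hat S(t)=\prod_{s\le t}\left\{1+\frac{\sum_i\delta_i\,\Delta S_i(s)}{\sum_iS_i(s-)}\right\},\tag{2}$$
where $\Delta$ denotes a jump and $0/0=0$. We also consider the *reordered rule*
$$\hat S(t)=1-\sum_ip_i\{1-S_i(t)\}.\tag{3}$$
Here $p_i$ is the mass given to record $i$ by the ordinary Kaplan–Meier estimator of the leaf's visit lengths $(X_i,\delta_i)$. Censored records receive zero, and tied uncensored records share equally. Rule (3) is a Kaplan–Meier integral in the sense of Stute (1993), and a leafwise form of the weighting of Goldberg and Kosorok (2012). The two rules agree in step 1.

SEK's description requires some interpretation. Following their prose and Cho et al. (2023), we refit on the treatment actually received, append nothing after failure or censoring, and truncate remaining life at $\tau-b$. Each history is scored by the forest of its own stratum. The impossibility result, Proposition 1(a), does not depend on these readings.

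## 3 Theoretical Properties

### 3.1 Consistency of the forest

**Assumption 1 (Terminal node size).** Every leaf holds between $n_{\min}$ and $n_{\max}$ records, where $n_{\min}/\sqrt n\to\infty$ and $n_{\max}/n\to0$.

**Assumption 2 ($\alpha$-regular and random-split trees).** Every split thresholds one coordinate and gives each daughter at least a fraction $\alpha>0$ of the parent's records. Given the data and the splits leading to a node, each coordinate that is not constant in that node is chosen with probability at least $\varphi/d>0$.

These two assumptions need only hold on a set of samples with probability tending to one. Splits may depend on the outcomes and on earlier forests.

**Assumption 3 (Lipschitz and bounded censoring).** The function $G(t\mid z)=\Pr(C>t\mid Z=z)$ is at least $c>0$ for $t<\tau-b$. Also, $|G(t\mid z)-G(t\mid z')|\le L_G\|z-z'\|$ for $t<\tau-\max(b,b')$.

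**Assumption 4 (Causal conditions).** The stable unit treatment value assumption and sequential ignorability hold, and $\Pr(A_k=a\mid H_k)\ge L>0$ for all $a$ at every observed visit.

**Assumption 5 (Markov summary and independent censoring).** Censoring only stops observation. Given the patient's whole past and $A_k$, the pair $(V_k,H_k')$ and the time $C_k$ are independent, with laws depending on $Z_k$ alone.

Under Assumptions 4 and 5, the uncensored course under $\pi$ is the Markov chain obtained by setting $A_k=\pi(H_k)$. This is the usual g-formula (Robins, 1986).

Assumptions 1–4 restate or weaken conditions of SEK, who take $n_{\min}\asymp n^\beta$ with $1/2<\beta<1$. The upper bound on leaf size and the Markov property are implicit in their arguments for shrinking leaves and backward recursion. The independence in Assumption 5 is a real strengthening: SEK require only that $C_k$ be conditionally independent of remaining life. We do not need their density bounds, or their Lipschitz and lower bounds on the survival curves.

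**Definition 1 (Overlap).** Fix a measurable $u(z)\in[0,\tau-b]$ such that $\Pr\{u(Z)\le C<V\mid Z\}=0$. The choice $u(z)=\tau-b$ is always allowed. The *overlap* is
$$\omega=E\sum_k1\{H_k'\ne\dagger,\ V_k\le C_k<u(Z_k)\},$$
where the sum runs over one patient's observed visits.

The overlap counts advancements that pre-empt a censoring. Suppose visits are *scheduled*, meaning that the time to the next visit is a function $U(z)$ of the current history and treatment. Then $u(z)=U(z)\wedge(\tau-b)$ gives $\omega=0$. We can also take $\omega=0$ if censoring occurs only during visit $\tilde K$.

Write $\mathbb P_nf=n^{-1}\sum_if(\text{record }i)$, and let $P$ be the mean measure of $\mathbb P_n$. For a possibly random function $q$ of $z$, put
$$\|q\|_n=(\mathbb P_n+P)\sum_{a\in\mathcal A}|q(H,a)|.$$
This measures error both at the training histories, which feed the next fit, and at new histories, which determine the value. For a given tree, $\hat E_z$ denotes the average over the records in the leaf containing $z$. In statements about one tree, $z$ is restricted to its root.

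Call a fixed function $f_t$ of a record and a time $t\ge0$ *tame* if it is the difference of two uniformly bounded functions that are nondecreasing and right-continuous in $t$.

**Lemma 1 (Leaf averages).** Under Assumptions 1, 2 and 4, the following hold for any sequence of trees, with limits in probability.

(a) With probability tending to one, $\|\hat E_zf\|_n\le(3/L)\,\mathbb P_nf$ for all $f\ge0$ simultaneously.

(b) For each bounded measurable $g$, $\big\|\hat E_z|g(Z)-g(z)|\big\|_n\to0$.

(c) If $f_t$ is tame and $E(f_t\mid Z)=0$ for all $t$, then $\sup_{z,t}|\hat E_zf_t|\to0$.

(d) For each bounded measurable $f$, $\|\hat E_zf-E(f\mid Z=z)\|_n\to0$.

The next lemma is deterministic. Fix a leaf, with average $\hat E$. Fix also any nonincreasing, right-continuous $G:[0,\infty)\to[c,1]$, with $G(0-)=1$. For a record, define
$$w=\frac{\delta}{G(X-)},\qquad w(t)=w\,1(X\le t)+\frac{1(X>t)}{G(t)},\qquad \kappa=1(\text{advancing})\left\{\frac1{G(\infty)}-\frac1{G(X-)}\right\}.\tag{4}$$

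**Lemma 2 (Linearization in a leaf).** Let $\eta=\sup_{t\ge0}|\hat Ew(t)-1|$. For any input curves of the form (1), the original rule satisfies
$$\sup_{t\ge0}\big|\hat S(t)-\hat E\{w_iS_i(t)\}\big|\le8\sqrt{\eta/c}+2\hat E\kappa .$$
The reordered rule satisfies the same bound without the term $2\hat E\kappa$.

The right side does not involve the appended curves. This is why we need no entropy bound for those curves, and why ties between treatments cause no difficulty.

Below, $\Gamma$ denotes a constant depending only on $\tau,c,L,\tilde K,|\mathcal A|,W$ and $J$. It may change from line to line.

**Theorem 1 (Consistency of the refitted forest).** Under Assumptions 1–5, the output of Algorithm 1 satisfies $E\|\hat Q-Q^*\|_n\to0$ for the reordered rule, and $\limsup_nE\|\hat Q-Q^*\|_n\le\Gamma\omega$ for the original rule.

### 3.2 Consistency of the value function

**Theorem 2 (Consistency of the DTR estimator).** Suppose Assumptions 1–5 hold, and let $\hat\pi$ be the output of Algorithm 1.

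(a) With the reordered rule, $|\mathcal V(\pi^*)-\mathcal V(\hat\pi)|\to0$ in mean, and hence in probability.

(b) With the original rule, $\limsup_nE|\mathcal V(\pi^*)-\mathcal V(\hat\pi)|\le\Gamma\omega$. In particular, the original estimator is consistent whenever $\omega=0$.

All proofs are in the Supplementary Material.

## 4 Example with Two Visits

Take $\tilde K=2$, $\tau=13$ and $\mathcal A=\{0,1\}$, with treatments assigned by fair coins. The history consists of $k$, $B_k$ and a fresh uniform covariate that affects nothing. A patient who reaches visit 2 survives beyond $\tau$ and is not censored.

Under $A_1=0$ there is no censoring. The patient fails at time 3 with probability $2/5$, and otherwise advances at time 1. Under $A_1=1$ we consider two models.

- **Model I.** The patient fails at time 3 with probability $1/2$, and otherwise advances at time 1. Independently, $C_1=2$ with probability $1/2$, and otherwise $C_1=\infty$.
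- **Model II.** The patient fails at time 3, during visit 1, with probability $1/3$, and otherwise survives beyond $\tau$. Independently, $C_1=2$ with probability $1/4$, and otherwise $C_1=\infty$. A survivor advances at time 1 if $C_1=\infty$, and makes no second visit if $C_1=2$.

Both models meet SEK's assumptions. The covariate is uniform, the other coordinates take finitely many values, and no curve depends on the covariate. The product of the survival and censoring survival probabilities is at least $1/4$. Visit lengths lie in $[1,13]$, treatment is randomized, and censoring is independent of remaining life given $Z_k$. Model I also satisfies our Assumption 5.

Admissible forests exist. For instance, place the two visits in different strata, fit each arm separately, and split at medians of the covariate.

**Proposition 1 (Failure of the printed theorem).**

(a) For every estimator $\hat\pi$ and every $n$, the expected loss $E\{\max_\pi\mathcal V(\pi)-\mathcal V(\hat\pi)\}$ is at least $2/5$ in one of the two models.

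(b) In Model I, for any forests satisfying Assumptions 1 and 2, the original rule gives $\mathcal V(\pi^*)-\mathcal V(\hat\pi)\to1$ in probability.

Part (a) is a nonidentifiability argument in the spirit of Tsiatis (1975), and shows that the censoring assumption must be strengthened. Part (b) shows that the leaf rule remains a problem afterwards. Rule (2) passes the mass of a patient censored at time 2 partly to patients who advanced at time 1, although the censored patient is known not to have advanced.

The faulty step in SEK is their Proposition 7, which claims that
$$\delta S_{k+1}(t-X\mid H')+(1-\delta)\left\{\frac{S(t)}{S(X)}\wedge1\right\}-S(t)$$
has conditional mean zero at the true curves. In Model I, with $A_1=1$ and $3\le t<13$, its mean is $\frac12+\frac14\cdot\frac12-\frac12=\frac18$.

## 5 Discussion

The proof is short because the value depends only on restricted means, and only through their average error. Uniform consistency of survival curves, the subject of SEK's Theorems 1 and 2, is neither used nor claimed. One induction handles the initial fit, the refits and the strata.

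There are limitations. We obtain no rates, and $\Gamma$ grows exponentially with the number of fits. The condition $\omega=0$ is sufficient for the original rule but not necessary, since a bias may leave the ranking of treatments unchanged. Our negative result for rule (2) concerns the formula given by SEK; we have not examined their software. The finite-sample performance of rule (3) remains to be studied.

# Supplementary Material

## Proof of Lemma 1

We use the following inequality (Vershynin, 2018, Theorem 8.3.23). For $n$ independent, identically distributed points and a class of sets of VC dimension $p\ge1$, the expected supremum of the absolute difference between empirical and true probabilities is at most an absolute constant times $\sqrt{p/n}$. Axis-parallel boxes in $d$ dimensions have VC dimension $2d$.

It follows that, for tame $f_t$ and with $R$ ranging over boxes,
$$\sup_{R,t}\big|(\mathbb P_n-P)\{f_t1_R(Z)\}\big|=O_p(n^{-1/2}).\tag{5}$$
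Indeed, by linearity we may take $f_t$ nondecreasing and right-continuous with values in $[0,1]$. Give each record an independent uniform variable $\xi$, and put $\theta=\inf\{t:f_t\ge\xi\}$. Then $f_t1_R(Z)$ is the conditional probability, given the record, that $(Z,\theta)\in R\times[0,t]$. Apply the VC inequality across patients for each visit number, with $\theta=\infty$ for a missing visit, and then apply Jensen's inequality. The same argument works with $(H,a)$ in place of $Z$.

*Part (c).* Here $P\{f_t1_R(Z)\}=0$, and every leaf has $\mathbb P_n1_R(Z)\ge n_{\min}/n$. By (5), the supremum is $O_p(\sqrt n/n_{\min})=o_p(1)$.

*Part (a).* Let $q$ be either $1$ or $(y-s)^2$, where $y$ is a coordinate of $z$ and $s\in[0,1]$. Positivity gives $P\sum_a(q1_R)(H,a)\le L^{-1}P(q1_R)(Z)$. Expanding the square and using (5), we obtain
$$\|q1_R\|_n\le(2/L)\,\mathbb P_n(q1_R)(Z)+O_p(n^{-1/2}),\tag{6}$$
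uniformly in $R$ and $s$. Taking $q=1$ shows that, with probability tending to one, $\|1_R\|_n\le(3/L)\mathbb P_n1_R(Z)$ for all leaves. Multiply by the leaf average of $f$ and sum over leaves.

*Part (b).* Fix a coordinate $y$, and consider a node in which its sample variance is $\sigma^2$. Suppose the node is split on $y$ at $s$, with daughter proportions $p$ and $1-p$ and daughter means $\bar y_-\le s\le\bar y_+$. Since $|y_i-s|\le1$,
$$\sigma^2\le\operatorname{avg}(y_i-s)^2\le\operatorname{avg}|y_i-s|=p(s-\bar y_-)+(1-p)(\bar y_+-s)\le\bar y_+-\bar y_-.$$
The split therefore lowers the average within-node variance by $p(1-p)(\bar y_+-\bar y_-)^2\ge\alpha^2\sigma^4$. A split on another coordinate cannot raise it.

Roots of probability zero do not contribute to $\|\cdot\|_n$, by positivity. Any other root has of order $n$ records. For fixed $m$, nodes of depth less than $m$ hold at least a fraction $\alpha^m$ of them. With probability tending to one this exceeds $n_{\max}$, so all those nodes are split.

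Condition on such a sample. For $r\le m$, let $\Sigma_r$ be the expected variance of $y$ in the depth-$r$ node containing a uniformly chosen record of the root. Assumption 2 and Jensen's inequality give
$$\Sigma_{r+1}\le\Sigma_r-(\alpha^2\varphi/d)\,\Sigma_r^2\qquad(r<m).$$
The sequence decreases from $\Sigma_0\le1$, so summing yields $\Sigma_m^2\le d/(\alpha^2\varphi m)$. Later splits cannot raise the average variance, and $m$ is arbitrary. Hence the leaf variances satisfy $\sum_R\mathbb P_n1_R(Z)\,\sigma_R^2\to0$ in probability.

On a leaf $R$ we have $\hat E_z(y_i-y)^2=\sigma_R^2+(y-\bar y_R)^2$. There are at most $\tilde Kn/n_{\min}=o(\sqrt n)$ leaves. Summing (6) over them gives
$$\big\|\hat E_z(y_i-y)^2\big\|_n\le(4/L)\sum_R\mathbb P_n1_R(Z)\,\sigma_R^2+o_p(1)=o_p(1).$$
Since $\|1\|_n\le2\tilde K|\mathcal A|$, the Cauchy–Schwarz inequality proves (b) for Lipschitz $g$.

For general $g$, choose a Lipschitz $g_0$ with $P|g-g_0|(Z)\le\epsilon$. On the event in (a), replacing $g$ by $g_0$ changes the quantity in (b) by at most
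$$(3/L)\mathbb P_n|g-g_0|(Z)+\|g-g_0\|_n.$$
This has mean at most $5\epsilon/L$. Let $\epsilon\downarrow0$.

*Part (d).* Apply (b) to $g(z)=E(f\mid Z=z)$ and (c) to $f-g(Z)$. $\Box$

## Proof of Lemma 2

First consider any finite weighted sample of pairs $(X,\delta)$ with total weight one. Let $\hat F$ be its Kaplan–Meier distribution function, and put
$$\tilde F(t)=\hat E\{w1(X\le t)\},\qquad m(t)=\hat Ew(t),\qquad D=\tilde F-\hat F,$$
with $m(0-)=1$. The function $D$ starts at zero and changes only at uncensored times. At such a time $t$, let $Y$ be the weight at risk and $\lambda Y$ the uncensored weight at $t$. Since $m(t-)=\tilde F(t-)+Y/G(t-)$,
$$\Delta\tilde F(t)=\lambda\{m(t-)-\tilde F(t-)\},\qquad\Delta\hat F(t)=\lambda\{1-\hat F(t-)\}.$$
Subtracting gives the key recursion
$$D(t)=(1-\lambda)D(t-)+\lambda\{m(t-)-1\}.$$
The right side is a convex combination, so
$$|D(t)|\le\|m-1\|_\infty,\qquad|\Delta D(t)|\le2\lambda\|m-1\|_\infty.\tag{7}$$

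In the leaf, $|\hat Ew-1|\le\eta$. Also $\eta\le1/c$, so $\eta\le\sqrt{\eta/c}$. It therefore suffices to bound
$$\mathcal E(t)=\big|1-\hat S(t)-\hat E[w_i\{1-S_i(t)\}]\big|$$
by $\eta+2\hat E\kappa$ for the original rule, and by $\eta+6\sqrt{\eta/c}$ for the reordered rule.

*Original rule.* Spread each advancing record over uncensored times according to the finitely many jumps of $S_i$, placing any remainder at infinity. Rule (2) is the Kaplan–Meier estimator of this weighted sample.

For $t<X_i$, spreading changes nothing. For $t\ge X_i$, every inverse weight involved lies between $1/G(X_i-)=w_i$ and $1/G(\infty)=w_i+\kappa_i$. Thus spreading changes $m(t)$ by at most $\hat E\kappa$, and the new $\tilde F(t)$ is within $\hat E\kappa$ of $\hat E[w_i\{1-S_i(t)\}]$. Applying (7) to the spread sample gives $\mathcal E(t)\le\eta+2\hat E\kappa$.

*Reordered rule.* Apply (7) to the $N$ visit lengths in the leaf. Tied uncensored records have equal $w_i$ and equal $p_i$, so
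$$\mathcal E(t)\le\sum_i|w_i/N-p_i|=\sum_s|\Delta D(s)|=2\sum_s\{\Delta D(s)\}^+-D(\infty).$$
Over times with $Y\ge\epsilon$ we have $\sum\lambda\le1/\epsilon$, because $\sum\lambda Y\le1$. The remaining times carry total weight below $\epsilon$, so over them $\sum(\Delta D)^+\le\sum\Delta\tilde F\le\epsilon/c$. Hence
$$\mathcal E(t)\le4\eta/\epsilon+2\epsilon/c+\eta.$$
Take $\epsilon=\sqrt{c\eta}$, or let $\epsilon\downarrow0$ if $\eta=0$. $\Box$

## Proof of Theorem 1

We treat the original rule. For the reordered rule, delete every term involving $\kappa$ or $\omega$.

*Step 1: the weights.* Replace $C$ by infinity whenever $C\ge u(Z)$. By Definition 1, this changes no record, and it preserves Assumption 5. The new censoring survival function $G_z(t)$ equals $G(t\mid z)$ before $u(z)$, and equals $g(z)=G(u(z)-\mid z)\ge c$ from then on. We have
$$\|G_z-G_{z'}\|_\infty\le L_G\|z-z'\|+|g(z)-g(z')|.\tag{8}$$
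To see this, suppose $u(z)\le u(z')$. Before $u(z)$, use Assumption 3. From then on, $G_z(t)=g(z)$ and $g(z')\le G_{z'}(t)\le g(z)+L_G\|z-z'\|$.

Let $w^0$, $w^0(t)$ and $\kappa^0$ be the quantities (4) computed with each record's own function $G_Z$. Assumption 5 gives $E(\delta\mid Z,V,H')=G_Z(V-)$. Therefore, for bounded $v$ with $v(\dagger)=0$,
$$\begin{aligned}
E[w^0\{X+v(H')\}\mid Z]&=E\{V+v(H')\mid Z\},\\
E\{w^0(t)\mid Z\}&=\Pr(V\le t\mid Z)+\Pr(V>t\mid Z)=1,\\
P\kappa^0&=E\sum_k1(H_k'\ne\dagger)\,\frac{G_{Z_k}(V_k-)-g(Z_k)}{g(Z_k)}\le\omega/c.
\end{aligned}\tag{9}$$
The function $w^0(t)$ is tame, being $w^01(X\le t)+1/G_Z(t)$ minus $1(X\le t)/G_Z(t)$.

*Step 2: exact iteration.* Number all fits $j=1,\dots,WJ$, with estimates $\hat Q_j$, and put $\hat Q_0=Q_0=0$. Leave $Q_j=Q_{j-1}$ outside the stratum being fitted. On that stratum, set
$$Q_j(z)=E\{V+v(H')\mid Z=z\}.$$
Here $v=\max_aQ_{j-1}(\cdot,a)$ for a refit, $v=0$ for an initial fit, and $v(\dagger)=0$. Define $\hat v$ from $\hat Q_{j-1}$ in the same way.

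Suppose the strata later in time already carry $Q^*$. By induction on $m$, after $m$ refits the iterate equals $Q^*$ at every history from which at most $m$ visits, counting the current one, can occur in the stratum. For $l=1$, the initial fit is itself a refit from zero, and $J\ge M_1$. For $l\ge2$, there are $J-1\ge M_l$ refits. Hence $Q_{WJ}=Q^*$.

*Step 3: one fit.* Put $e_j=\limsup_nE\|\hat Q_j-Q_j\|_n$. As $e_0=0$, it remains to prove
$$e_j\le\Gamma(e_{j-1}+\omega).\tag{10}$$
Nothing changes outside the current stratum. On each of its finitely many roots, convexity bounds the expected error of the forest by the largest expected error of one of its trees. So it suffices to treat an arbitrary sequence of single trees. All errors are bounded, so $o_p(1)$ terms and events of vanishing probability do not affect $e_j$.

Let $r(z)=\hat E_z(\|G_Z-G_z\|_\infty+|B-b|)$. By (8) and Lemma 1(b), $\|r\|_n=o_p(1)$.

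Apply Lemma 2 to the leaf of $z$ with $G=G_z$. Replacing $G_z$ by $G_Z$ changes each quantity in (4) by at most $2c^{-2}\|G_Z-G_z\|_\infty$. Thus (9), with Lemma 1(c) for $w^0(t)-1$ and Lemma 1(a) for $\kappa^0$, gives
$$\|\eta\|_n=o_p(1),\qquad\|\hat E_z\kappa\|_n\le\frac{3\omega}{Lc}+o_p(1).$$
By Cauchy–Schwarz, $\|\sqrt\eta\|_n=o_p(1)$ as well.

For an uncensored record, $\int_0^{\tau-B_i}S_i(t)\,dt=X_i+\hat v(H_i')$. Changing the upper limit to $\tau-b$ costs at most $|B_i-b|$. Integrating Lemma 2 over $[0,\tau-b]$ therefore gives
$$\big\|\hat Q_j-\hat E_z[w^0\{X+\hat v(H')\}]\big\|_n\le\Gamma\omega+o_p(1).$$

Distinct advancing records lead to distinct next records, whose histories are the $H_i'$. So, by Lemma 1(a), with probability tending to one,
$$\big\|\hat E_z[w^0(\hat v-v)(H')]\big\|_n\le\frac3{Lc}\,\mathbb P_n|\hat v-v|(H)\le\frac3{Lc}\,\|\hat Q_{j-1}-Q_{j-1}\|_n.$$

Finally, $v$ is nonrandom, so (9) and Lemma 1(d) give
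$$\big\|\hat E_z[w^0\{X+v(H')\}]-Q_j\big\|_n=o_p(1).$$
Adding the last three displays and taking expectations proves (10). $\Box$

## Proof of Theorem 2

For any regime $\pi$, the definition of $Q^*$ gives the telescoping identity
$$Ev^*(H_1)-\mathcal V(\pi)=E^\pi\sum_k\{v^*(H_k)-Q^*(H_k,A_k)\}.$$
The summands are nonnegative and vanish under $\pi^*$. Thus $\pi^*$ is optimal and $\mathcal V(\pi^*)=Ev^*(H_1)$. Because $\hat\pi$ maximizes $\hat Q$, each summand under $\hat\pi$ is at most $2\max_a|\hat Q-Q^*|(H_k,a)$.

An observed patient receives the treatment prescribed by $\pi$ with conditional probability at least $L$. Whatever the outcome of the visit, it is then uncensored with conditional probability at least $c$. By induction on $k$, the sub-probability law of $H_k$ under any $\pi$ is at most $(Lc)^{-(k-1)}$ times its observed counterpart. Holding the fitted forests fixed, we conclude that
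$$0\le\mathcal V(\pi^*)-\mathcal V(\hat\pi)\le2(Lc)^{-\tilde K}\|\hat Q-Q^*\|_n.$$
Both parts now follow from Theorem 1. $\Box$

## Proof of Proposition 1

*Part (a).* Under $A_1=1$, both models produce advancement at time 1, censoring at time 2 and failure at time 3 with probabilities $1/2$, $1/4$ and $1/4$. Everything else observed is also the same, so the data have the same law in the two models.

Initial treatment 0 has value $3+10\cdot\frac35=9$. Initial treatment 1 has value $8$ in Model I and $29/3$ in Model II. Let $q_n$ be the probability, over a new $H_1$, that $\hat\pi(H_1)=1$. The expected losses are $Eq_n$ and $\frac23(1-Eq_n)$, with the same $Eq_n$ in both models. Their maximum is at least $2/5$.

*Part (b).* As in Step 3 above, it suffices to find the limits for single trees. All curves jump only at integers. On $[0,\tau-b)$, rule (2) is therefore a bounded function of finitely many leaf averages $\hat E_zS_i(s)$ and $\hat E_z\{\delta_iS_i(s)\}$. This function is continuous wherever the denominators in (2) are positive. Limits below are in $\|\cdot\|_n$, in probability.

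At points $z$ of visit 2, the leaf's share of visit-1 records tends to zero by Lemma 1(d). Every visit-2 record has $S_i=1$ on $[0,12)$. So, after any fit of their stratum, the visit-2 curves tend to 1 on that interval.

By Lemma 1(a), in the final refit at visit 1 we may replace each advancing record's input by 1 on $[0,13)$, with vanishing effect on the leaf averages. Lemma 1(d) then gives their limits, and the limiting denominators are at least $1/2$. The only factor of (2) that does not tend to 1 is at time 3. Its limit is
$$1-\frac{1/4}{1/2+1/4}=\frac23\quad\text{for }a=1,\qquad\qquad\frac35\quad\text{for }a=0.$$
Hence $\hat Q(\cdot,1)\to29/3$ and $\hat Q(\cdot,0)\to9$ at baseline. It follows that $q_n\to1$ in probability, and $q_n$ is the loss in Model I. $\Box$
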